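\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\up}{\overline{E}}
\newcommand{\lo}{\underline{E}}
\newcommand{\hs}{\hat S}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{d}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{Generic well-posedness of non-zero-sum Dynkin games in continuous time with risk measures induced by BSDEs}
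\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a non-zero-sum Dynkin game in continuous time, with a finite horizon and a Brownian filtration. Two agents use pure stopping strategies and assess bounded continuous payoffs by $g$-expectations with different Lipschitz drivers. Stopping first carries a penalty bounded away from zero. We call the game well posed if it has a subgame-perfect equilibrium, and if the stopping times and risks at time $0$ of all approximate subgame-perfect equilibria converge to those of this equilibrium. The equilibrium outcome is then unique, and it is the limit of backward induction in discrete time.

Our main result concerns non-degenerate diffusions in any dimension, with Lipschitz data and with follower's payoffs which are differences of semiconvex functions. Suppose that the regions where the two agents may be willing to stop are separated. For a game option, this holds when the penalty uniformly exceeds the bid--ask spread. Then, for almost every smooth coupon, the game is well posed, it has a Markov equilibrium, and every subgame-perfect $\eta$-equilibrium lies within $O(\eta^\beta)$ of it, for each $\beta<1/3$. Without any Markov or separation assumption, but with a uniform conditional modulus of continuity for the payoffs, we prove well-posedness for a Baire-generic continuous schedule of cumulative payments between the agents.
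\end{abstract}

\section{Introduction}
The non-linear backward stochastic differential equations (BSDEs) of Pardoux and Peng \cite{PP} give rise to time-consistent evaluations, called $g$-expectations, which serve as dynamic risk measures (cf. \cite{EPQ}, \cite{Peng}). Games of stopping go back to Dynkin \cite{Dynkin}, and entered finance with the game options of Kifer \cite{Kifer}. In the zero-sum case, the problem is well posed. The value is the unique solution of a doubly reflected BSDE and depends continuously on the data (cf. \cite{CK}, \cite{DQS}), and error estimates are available for its approximation in discrete time (cf., e.g., \cite{Kifer2}).

In the non-zero-sum case, the general results concern existence only. Bensoussan and Friedman \cite{BF} related Markov equilibria to a system of quasi-variational inequalities. Cattiaux and Lepeltier \cite{CL} obtained such equilibria under a supermartingale condition on the payoffs. Hamad\`ene and Zhang \cite{HZ} constructed Nash equilibria without this condition, but these may rest on threats which are not credible: they need not be subgame-perfect in the sense of Riedel and Steg \cite{RS}.

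Our starting point is the paper of Grigorova and Quenez \cite{GQ}. They consider a game option which pays
$$X_{\tau_1}\I_{\{\tau_1\le\tau_2\}}+Y_{\tau_2}\I_{\{\tau_2<\tau_1\}}$$
when the buyer exercises at $\tau_1$ and the seller cancels at $\tau_2$, and they let each party measure risk with a BSDE of his or her own. The cash flows sum to zero, but the game is a non-zero-sum one. They prove that a Nash equilibrium exists when stopping is restricted to finitely many dates, and they point out the difficulty of passing to continuous time. Nash equilibria were later obtained for more general Bermudan strategies in \cite{GQY}, and in continuous time for exponential indifference values by Kentia and K\"uhn \cite{KK}, who also show that equilibrium values need not be unique.

For such a model to assign a risk to a contract, more than existence is needed. Is the outcome determined by the data? Is it stable? Do the equilibria computed on finer and finer grids converge? The answer cannot always be positive, since an agent may be indifferent between two dates while the other agent is not. We show that, for subgame-perfect equilibria, it is positive for generic contracts. We work in a Brownian filtration, with pure strategies, bounded continuous payoffs and a penalty bounded away from zero. The only parameter that we perturb is a deterministic stream of payments from the second agent to the first, known to both in advance.

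Our main result, Theorem \ref{main}, deals with diffusions in any dimension whose transition densities satisfy an upper bound, under the regularity conditions (M1)--(M3) below. It uses one structural condition, (Sep): at each point, at least one agent can secure more than the payoff from stopping, by a uniform margin. For almost every coupon rate $c\in C^\infty[0,T]$ for which (Sep) holds, we obtain the following.
\begin{itemize}
\item There is a subgame-perfect equilibrium made of the entry times into two disjoint sets.
\item From a given initial state, all subgame-perfect equilibria, Markov or not, prescribe the same two stopping times.
\item The stopping times and risks of any subgame-perfect $\eta$-equilibrium are within $O(\eta^\beta)$ of the equilibrium ones, for every $\beta<1/3$. Backward induction with mesh $\Delta$ has error $O(\Delta^{\beta/2})$.
\end{itemize}
``Almost every'' is meant in the sense of prevalence \cite{HSY}. For a game option, (Sep) holds when the penalty uniformly exceeds the spread between the worst-case prices of the seller and of the buyer. In particular, it holds for every penalty if the buyer's driver dominates the driver with which the seller computes costs (Corollary \ref{option}). The drivers need not be convex, and nothing is assumed about the shape of the stopping regions.

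Our second result, Theorem \ref{baire}, needs neither (Sep) nor a Markov structure, but only a uniform conditional modulus of continuity for the payoffs. It gives existence, uniqueness and convergence, without a rate, for a Baire-generic \emph{continuous} schedule of cumulative payments.

The earlier uniqueness theorems closest to ours are those of \cite{DFM}, \cite{MM} and \cite{HL}. They concern one-dimensional processes, payoffs of a special shape and restricted classes of Markov strategies. For general payoffs and homogeneous one-dimensional diffusions, Markov-perfect equilibria exist in randomized strategies (cf. \cite{DGM}, \cite{CS}), and \cite{DGM} contains an example, with infinite horizon, which has none in pure strategies. We know of no earlier result on uniqueness or on convergence of discrete-time equilibria for a general class of multidimensional non-zero-sum Dynkin games.

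Let us describe the method. On a finite tree, generic uniqueness of backward induction only requires that ties be avoided. In continuous time, an agent is indifferent all along a free boundary. A small error in one agent's value moves this boundary, which changes the other agent's value, and so on without end. We control this loop by three observations. First, an error of size $\eps$ in the continuation value is dominated by a change of the coupon on a short window. Hence nearly optimal times are squeezed between two members of a monotone family of stopping times. Second, a bounded monotone function has increments of order $\eps$ on average. Thus, for a random coupon, each turn of the loop multiplies the error by a factor which is unbounded, but grows very slowly as $\eps\to0$. Third, under (Sep), the influence of one agent on the other within a time $u$ is of order $e^{-1/(Cu)}$. This is enough to absorb these factors.

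The monotone dependence of optimal stopping times on a running reward is classical (cf., e.g., \cite{BEK}). In spirit, Theorem \ref{main} is related to Davie's uniqueness theorem for randomly perturbed differential equations \cite{Davie}, and Theorem \ref{baire} to the category theorem of Orlicz \cite{Orlicz}.

Section \ref{s2} fixes the notation. Section \ref{s3} contains the results on optimal stopping with one agent. In Section \ref{s4} we formulate the game and prove the two theorems. Section \ref{s5} treats game options, gives two examples and lists what remains open. Three auxiliary results are proved in the Appendix.

\section{The framework}\label{s2}
Let $T>0$, let $W$ be a finite-dimensional Brownian motion on $(\Omega,\cf,P)$, and let $(\cf_t)$ be its completed natural filtration. For stopping times $\theta\le\theta'\le T$, we denote by $\ct_{\theta,\theta'}$ the set of stopping times between $\theta$ and $\theta'$, and by $E_\theta$ the conditional expectation given $\cf_\theta$. We fix a constant $K\ge1$. The letter $C$ stands for positive constants which may change from line to line.

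\begin{definition}
A \emph{Lipschitz driver} is a progressively measurable function $g(\omega,t,y,z)$ which is $K$-Lipschitz in $y$ and in $z$, and for which $g(\cdot,\cdot,0,0)$ is bounded.
\end{definition}

Let $b\in C[0,T]$ be a \emph{schedule of cumulative payments}. For $\theta\le\tau$ and $\xi\in L^\infty(\cf_\tau)$, we set $\ce^{g,b}_{\theta,\tau}(\xi):=y_\theta$, where
$$y_t=\xi+\int_t^\tau g(s,y_s,z_s)\,ds+b(\tau)-b(t)-\int_t^\tau z_s\,dW_s,\qquad t\le\tau .$$
The associated risk is $-\ce^{g,b}_{\theta,\tau}(\xi)$. When $b(t)=\int_0^tc(s)\,ds$, we call $c$ the \emph{coupon}, and $\ce^{g,b}$ is the $(g+c)$-expectation.

In general, $y+b$ solves a standard BSDE. Hence these operators are monotone and time-consistent, and they change by at most $C\|b-b'\|_\infty$ when $b$ is replaced by $b'$. They are also local: on an event of $\cf_\theta$, the value at $\theta$ depends only on the data on that event (cf. \cite[Prop. A.1]{GQ}). We use these properties without further mention.

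Let $\mathcal Q$ be the set of probability measures equivalent to $P$ whose Girsanov kernel is bounded by $K$. We set
$$\up_\theta\zeta:=\esssup_{Q\in\mathcal Q}E^Q_\theta\zeta,\qquad \lo_\theta\zeta:=\essinf_{Q\in\mathcal Q}E^Q_\theta\zeta .$$
Both families are time-consistent, $\up$ is sublinear, and $\up_\theta|\zeta|\le C(\lo_\theta\zeta^2)^{1/2}$ by the Cauchy--Schwarz inequality. The usual linearization (cf. \cite{EPQ}) gives
\begin{align}
\ce^{g+\pi,b}_{\theta,\tau}(\xi')-\ce^{g,b}_{\theta,\tau}(\xi)&=E^Q_\theta\Big[\gamma_\tau(\xi'-\xi)+\int_\theta^\tau\gamma_s\pi_s\,ds\Big],\label{lin1}\\
\ce^{g,b}_{\theta,\tau}(\xi)&=E^{Q'}_\theta\Big[\xi+b(\tau)-b(\theta)+\int_\theta^\tau g(s,y_s,0)\,ds\Big].\label{lin2}
\end{align}
Here $\pi$ is any square-integrable progressive process. The measures $Q,Q'\in\mathcal Q$ and the process $\gamma$ depend on the data, and $e^{-KT}\le\gamma\le e^{KT}$. The process $y$ is bounded, and hence so is $g(s,y_s,0)$.

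Over a short period, the measures in $\mathcal Q$ are comparable up to a very small error.

\begin{lemma}\label{short}
If $\zeta\ge0$ is $\cf_{(t+u)\wedge T}$-measurable, then $\up_t\zeta\le C\,\lo_t\zeta+e^{-1/(Cu)}(\up_t\zeta^2)^{1/2}$.
\end{lemma}
\begin{proof}
Let $Q,Q'\in\mathcal Q$. Over the period in question, the conditional density of $Q$ with respect to $Q'$ is $\exp(N+\frac12\langle N\rangle)$, where $N$ is the increment of a continuous $Q$-martingale and $\langle N\rangle\le4K^2(u\wedge T)$. This density is at most $C$ on $\{N\le1\}$. Moreover, $Q(N>1\,|\,\cf_t)\le e^{-1/(8K^2u)}$. We conclude by the Cauchy--Schwarz inequality on $\{N>1\}$.
\end{proof}

In the \emph{Markov model}, the state is the $\R^d$-valued solution of $dS_t=\mu(t,S_t)\,dt+\Sigma(t,S_t)\,dW_t$. We write $S^{t,x}$ when we wish to display the starting point, and we set $\hs_t:=(t,S_t)$. We assume the following.
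\begin{enumerate}
\item[(M1)] The coefficients $\mu$ and $\Sigma$ are bounded, continuous, and uniformly Lipschitz in $x$.
\item[(M2)] For some $q\geq0$ and all $t<s$ and $x$, the variable $S^{t,x}_s$ has a density bounded by $C(s-t)^{-q}$.
\end{enumerate}
Condition (M2) holds with $q=d/2$ if $\Sigma\Sigma^\top$ is uniformly elliptic. By (M1) and the exponential martingale inequality, we have, for all $u,\ell>0$,
\begin{equation}\label{exit}
\up_\theta\,\I\Big\{\sup_{\theta\le s\le(\theta+u)\wedge T}|\hs_s-\hs_\theta|\ge\ell\Big\}\le Ce^{-\ell^2/(Cu)} .
\end{equation}

\section{Optimal stopping with $g$-expectations and a varying coupon}\label{s3}
Let $X$ be a bounded continuous adapted process. We fix $g$ and $b$, and we omit $b$ from the notation. For stopping times $\theta\le\varrho$ and $\xi\in L^\infty(\cf_\varrho)$, we denote by $\cp(\theta,\varrho,\xi)$ the problem of maximizing
$$\ce^g_{\theta,\nu}(R^\xi_\nu)\quad\text{over }\nu\in\ct_{\theta,\varrho},\qquad\text{where }R^\xi_\nu:=X_\nu\I_{\{\nu<\varrho\}}+\xi\,\I_{\{\nu=\varrho\}}.$$
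A stopping time is \emph{$\eta$-optimal} if it attains the essential supremum up to $\eta$, which may be an $\cf_\theta$-measurable variable.

We recall the following facts on reflected BSDEs (cf. \cite{EKPPQ}, \cite{QS}). If $\xi\ge X_\varrho$, there is a continuous adapted process $U\ge X$, the \emph{$g$-Snell envelope}, such that $U_\theta$ is the value of $\cp(\theta,\varrho,\xi)$ for every $\theta\le\varrho$. The time $\inf\{t\ge\theta:U_t=X_t\}\wedge\varrho$ is optimal, and $U$ is non-decreasing in $g$.

Let $s\le s'\le s''$ be deterministic times, and let $\xi\in L^\infty(\cf_{s''})$ with $\xi\ge X_{s''}$. Let $\psi\ge0$ be a bounded function of time with $\psi\ge1$ on $[s,s']$. For $a\in\R$, let $U^a$ be the $(g+a\psi)$-Snell envelope with horizon $s''$ and terminal value $\xi$. We set
\begin{equation}\label{sigma}
\sigma(a):=\inf\{t\ge s:U^a_t=X_t\}\wedge s''.
\end{equation}
The stopping time $\sigma(a)$ is non-decreasing in $a$.

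The next proposition locates the nearly optimal times of a problem with another terminal value $\zeta$. Its main feature is that an error smaller than the threshold $\eps$ costs nothing.

\begin{proposition}\label{squeeze}
Let $\lambda>0$ and $\eps:=e^{-2KT}\lambda\int_{s'}^{s''}\psi(t)\,dt$. Let $\zeta\in L^\infty(\cf_{s''})$, and let $\tau$ be $\eta$-optimal for $\cp(s,s'',\zeta)$. Then each of
$$\lo_s\big[(\tau\wedge s'-\sigma(\lambda))^+\big]\qquad\text{and}\qquad\lo_s\big[(\sigma(-\lambda)\wedge s'-\tau)^+\big]$$
is at most $C\lambda^{-1}\big(\eta+\up_s[(|\zeta-\xi|-\eps)^+]\big)$, where $C$ depends only on $K$ and $T$.
\end{proposition}
\begin{proof}
By \eqref{lin1}, projecting $\zeta$ on $[\xi-\eps,\xi+\eps]$ increases $\eta$ by at most $2e^{KT}\up_s[(|\zeta-\xi|-\eps)^+]$. We may therefore assume that $|\zeta-\xi|\le\eps$.

Let $s\le\theta\le\nu\le s''$. On $\{\theta\le s'\}$ we have $\int_\theta^\nu\psi\ge(\nu\wedge s'-\theta)+\I_{\{\nu=s''\}}\int_{s'}^{s''}\psi$, while $|R^\xi_\nu-R^\zeta_\nu|\le\eps\,\I_{\{\nu=s''\}}$. By \eqref{lin1} and the choice of $\eps$, we get on this event, for both signs,
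\begin{equation}\label{key}
\pm\Big(\ce^{g\pm\lambda\psi}_{\theta,\nu}(R^\xi_\nu)-\ce^g_{\theta,\nu}(R^\zeta_\nu)\Big)\ge e^{-KT}\lambda\,\lo_\theta[\nu\wedge s'-\theta].
\end{equation}

Let $H:=\{\sigma(\lambda)<\tau\wedge s'\}$. Let $\nu\le\tau$ be the stopping time equal to $\sigma(\lambda)$ on $H$ and to $\tau$ elsewhere. On $H$, inequality \eqref{key} gives
$$R^\zeta_\nu=X_\nu=U^\lambda_\nu\ge\ce^{g+\lambda\psi}_{\nu,\tau}(R^\xi_\tau)\ge\ce^g_{\nu,\tau}(R^\zeta_\tau)+e^{-KT}\lambda\,\lo_\nu[\tau\wedge s'-\nu].$$
Applying $\ce^g_{s,\nu}$ and using \eqref{lin1}, we obtain
$$\eta\ge\ce^g_{s,\nu}(R^\zeta_\nu)-\ce^g_{s,\tau}(R^\zeta_\tau)\ge e^{-2KT}\lambda\,\lo_s\big[(\tau\wedge s'-\sigma(\lambda))^+\big].$$

Now let $H:=\{\tau<\sigma(-\lambda)\wedge s'\}$, and let $\nu\ge\tau$ be equal to $\sigma(-\lambda)$ on $H$ and to $\tau$ elsewhere. On $H$,
$$R^\zeta_\tau=X_\tau\le U^{-\lambda}_\tau=\ce^{g-\lambda\psi}_{\tau,\nu}(R^\xi_\nu)\le\ce^g_{\tau,\nu}(R^\zeta_\nu)-e^{-KT}\lambda\,\lo_\tau[\nu\wedge s'-\tau].$$
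Applying $\ce^g_{s,\tau}$ gives the second bound in the same way.
\end{proof}

We also need the Markov representation for terminal values which are merely measurable. It is proved in the Appendix.

\begin{proposition}\label{markov}
Assume (M1) and (M2). Let $X_t=X(\hs_t)$ and $g=f(\hs_t,y,z)+c(t)$, with $X$, $f$ and $c$ continuous and $b=0$. Let $\xi=\phi(S_{s''})$, with $\phi\ge X(s'',\cdot)$ bounded and Borel. There is a continuous function $u$ on $[0,s'')\times\R^d$ such that, for every starting point, the Snell envelope equals $u(\hs_t)$ for $t<s''$. If $c_n\to c$ uniformly and $\phi_n\to\phi$ boundedly and in $L^2_{\rm loc}$, then $u_n\to u$ locally uniformly. The same statements hold for $\ce^g_{t,s''}(\phi(S_{s''}))$, for any bounded Borel $\phi$.
\end{proposition}

\section{A non-zero-sum Dynkin game in continuous time}\label{s4}
There are two agents. When $i$ denotes one of them, $j$ denotes the other. We are given two Lipschitz drivers $f_1,f_2$ and four processes which satisfy the following assumptions.
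\begin{enumerate}
\item[(A1)] $X^i$ and $Y^i$ are bounded, continuous and adapted, and $Y^i-X^i\ge\delta$ for a constant $\delta>0$.
\item[(A2)] There is a non-decreasing function $\varpi$, with $\varpi(u)\ge u$ and $\varpi(0+)=0$, such that
$$E_\theta\Big[\sup_{\theta\le s\le(\theta+u)\wedge T}|X^i_s-X^i_\theta|^2\Big]\le\varpi(u)^2\quad\text{for all }\theta\in\ct_{0,T},\ u\in(0,T].$$
\end{enumerate}
If an agent chooses $\tau$ and the opponent chooses $\sigma$, the agent's payoff is
$$I^1(\tau,\sigma):=X^1_\tau\I_{\{\tau\le\sigma\}}+Y^1_\sigma\I_{\{\sigma<\tau\}},\qquad\text{resp. }I^2(\tau,\sigma):=X^2_\tau\I_{\{\tau<\sigma\}}+Y^2_\sigma\I_{\{\sigma\le\tau\}}.$$
As in \cite{GQ}, ties are attributed to the first agent. The payoffs at maturity are thus $X^1_T$ and $Y^2_T$. Since $Y^1_T$ and $X^2_T$ are never paid, we do not need the normalization $X^i_T=Y^i_T$ of \cite{GQ}.

Until the game ends, the second agent pays the first according to a schedule $b\in C[0,T]$. With $\kappa_1=1$ and $\kappa_2=-1$, we set $\ce^i:=\ce^{f_i,\kappa_ib}$ and
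$$J^i_\theta(\tau,\sigma):=\ce^i_{\theta,\tau\wedge\sigma}\big(I^i(\tau,\sigma)\big),\qquad B^i_\theta(\sigma):=\esssup_{\tau\in\ct_{\theta,T}}J^i_\theta(\tau,\sigma).$$
Agent $i$ minimizes the risk $-J^i$. We write $\cp^i$ for the problem of Section \ref{s3} built from $\ce^i$ and $X^i$.

\begin{definition}
A \emph{plan} is a family $(\tau(\theta))_{\theta\in\ct_{0,T}}$ with $\tau(\theta)\in\ct_{\theta,T}$ and $\tau(\theta')=\tau(\theta)$ on $\{\theta\le\theta'\le\tau(\theta)\}$. For a pair of plans $\boldsymbol\tau=(\tau_1,\tau_2)$, we set $V^i_\theta:=J^i_\theta(\tau_i(\theta),\tau_j(\theta))$. The pair is a \emph{subgame-perfect $\eta$-equilibrium} ($\eta$-SPE) if
$$V^i_\theta\ge B^i_\theta(\tau_j(\theta))-\eta\quad\text{a.s., for all }\theta\in\ct_{0,T}\text{ and }i=1,2 .$$
A $0$-SPE is called an SPE.
\end{definition}
This is the version for pure strategies of the definition in \cite{RS}. We compare two pairs of plans by
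$$\dist(\boldsymbol\tau,\tilde{\boldsymbol\tau}):=\sum_{i=1}^2\Big(E|\tau_i(0)-\tilde\tau_i(0)|+|V^i_0-\tilde V^i_0|\Big).$$

\begin{definition}
The game is \emph{well posed} if it has an SPE $\boldsymbol\tau^*$, and if the supremum of $\dist(\boldsymbol\tau,\boldsymbol\tau^*)$ over all $\eta$-SPE $\boldsymbol\tau$ tends to $0$ as $\eta\to0$.
\end{definition}
In a well-posed game, all SPE have the same stopping times $\tau_1(0),\tau_2(0)$ and the same risks at time $0$.

\subsection{Preliminary results}

\begin{lemma}\label{basic}
Let $\boldsymbol\tau$ be an $\eta$-SPE with $\eta<\delta$, and let $\theta\in\ct_{0,T}$.
\begin{enumerate}
\item[(i)] With $\nu:=\tau_i(\theta)$, we have $B^i_\nu(\tau_j(\nu))\le X^i_\nu+\eta$ on $\{\nu<T\}$.
\item[(ii)] Let $\varrho\in\ct_{\theta,T}$, and suppose that $\tau_j(\theta)\ge\varrho$ on an event $F\in\cf_\theta$. Then, on $F$, the time $\tau_i(\theta)\wedge\varrho$ is $\eta$-optimal for $\cp^i(\theta,\varrho,V^i_\varrho)$ and yields $V^i_\theta$.
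\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $\tau_i(\nu)=\nu$. On $\{\tau_j(\nu)=\nu<T\}$, the first agent receives $X^1_\nu$, but would receive $Y^1_\nu>X^1_\nu+\eta$ by waiting. This event is therefore null. Hence $V^i_\nu=X^i_\nu$ on $\{\nu<T\}$.

(ii) For $\nu\in\ct_{\theta,\varrho}$, let $\nu^*$ be equal to $\nu$ on $\{\nu<\varrho\}$ and to $\tau_i(\varrho)$ elsewhere. On $F$ we have $\tau_j(\theta)=\tau_j(\varrho)$. Hence $J^i_\theta(\nu^*,\tau_j(\theta))$ is what $\nu$ yields in $\cp^i(\theta,\varrho,V^i_\varrho)$. Finally, $\nu^*=\tau_i(\theta)$ when $\nu=\tau_i(\theta)\wedge\varrho$.
\end{proof}

We next recall backward induction (cf. \cite{Kuhn}) for the discrete-time game of \cite{GQ}. Take a finite grid which contains $0$ and $T$ and has mesh $\Delta$. Set $(\bar V^1_T,\bar V^2_T):=(X^1_T,Y^2_T)$. For consecutive dates $s<s'$, let $\Pi^i_s:=\ce^i_{s,s'}(\bar V^i_{s'})$ and
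$$(\bar V^1_s,\bar V^2_s):=\begin{cases}(X^1_s,Y^2_s)&\text{if }\Pi^1_s\le X^1_s\quad\text{(agent 1 stops)},\\
(Y^1_s,X^2_s)&\text{if }\Pi^1_s>X^1_s\text{ and }\Pi^2_s\le X^2_s\quad\text{(agent 2 stops)},\\
(\Pi^1_s,\Pi^2_s)&\text{otherwise}.\end{cases}$$
Let $\bar\tau_i(\theta)$ be the first date $s\ge\theta$ at which agent $i$ stops, or $T$ if there is none. We call $\bar{\boldsymbol\tau}$ the \emph{Bermudan equilibrium}. We write $\lceil\theta\rceil$ for the first date $s\ge\theta$.

\begin{proposition}\label{berm}
The values of $\bar{\boldsymbol\tau}$ are $\bar V^i_\theta=\ce^i_{\theta,\lceil\theta\rceil}(\bar V^i_{\lceil\theta\rceil})$. Moreover, $\bar{\boldsymbol\tau}$ is an $\eta$-SPE of the continuous-time game, with $\eta=C\big(\varpi(\Delta)+\sup_{|t-s|\le\Delta}|b(t)-b(s)|\big)$.
\end{proposition}
\begin{proof}
Let $\sigma:=\bar\tau_j(\theta)$. On the grid, $\bar V^i\ge X^i$. From $\lceil\theta\rceil$ on, $\bar V^i$ is a discrete-time $\ce^i$-supermartingale up to $\sigma$, and a martingale up to $\bar\tau_i(\theta)\wedge\sigma$. Optional sampling \cite[Cor. 3.1]{GQ} gives the first claim. It also gives $\bar V^i_\theta\ge\ce^i_{\theta,\nu}(\bar V^i_\nu)$ for $\nu:=\lceil\tau\rceil\wedge\sigma$ and any $\tau\in\ct_{\theta,T}$.

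On $\{\tau\ge\sigma\}$ we have $\nu=\sigma$ and $\bar V^i_\nu\ge I^i(\tau,\sigma)$. On $\{\tau<\sigma\}$ we have $\tau\le\nu\le\tau+\Delta$. Hence, by \eqref{lin2} and (A2), $\ce^i_{\tau,\nu}(\bar V^i_\nu)\ge\ce^i_{\tau,\nu}(X^i_\nu)\ge X^i_\tau-\eta$. We conclude by applying $\ce^i_{\theta,\tau\wedge\sigma}$ and increasing $C$.
\end{proof}

In a well-posed game, the Bermudan equilibria therefore converge to $\boldsymbol\tau^*$ for $\dist$ as $\Delta\to0$.

\subsection{Stability for almost every smooth coupon}\label{s42}
In this subsection and the next we work in the Markov model, with $b(t)=\int_0^tc(s)\,ds$ and $c\in C[0,T]$. Besides (A1), (M1) and (M2), we assume the following.
\begin{enumerate}
\item[(M3)] We have $X^i_t=X^i(\hs_t)$, $Y^i_t=Y^i(\hs_t)$ and $f_i=f_i(\hs_t,y,z)$. The functions $X^i$ and $Y^i$ are bounded and Lipschitz, with $Y^i-X^i\geq\delta$. The function $f_i$ is continuous and $K$-Lipschitz in $(x,y,z)$, and $f_i(\cdot,\cdot,0,0)$ is bounded. Each $Y^i$ is the difference of two bounded Lipschitz functions $\varphi$ for which $x\mapsto\varphi(t,x)+K|x|^2$ is convex.
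\end{enumerate}
Then (A2) holds with $\varpi(u)=C\sqrt u$. The game can be started from any point $(t,x)$, with stopping times in $\ct_{t,T}$. The \emph{security value} of agent $i$ in that game is
$$w^i(t,x):=\sup_\tau\inf_\sigma J^i_t(\tau,\sigma),$$
with essential bounds. It is the value of a zero-sum game, and we recall in the Appendix that it is deterministic. Our structural condition is
\begin{equation}\tag{Sep}
\inf_{(t,x)\in[0,T]\times\R^d}\ \max_{i=1,2}\ \big(w^i-X^i\big)(t,x)>0 .
\end{equation}
The set of coupons which satisfy (Sep) is open in $C[0,T]$.

We now define the random perturbation. Fix a smooth function $\psi:\R\to[0,1]$ with support in $(-1,3)$ and equal to $1$ on $[0,5/2]$. Set $\psi_{n,k}(t):=\psi(2^nt/T-k)$ and
$$\chi:=\sum_{n\ge1}\ \sum_{0\le k<2^n}e^{-n^2}a_{n,k}\,\psi_{n,k}.$$
The $a_{n,k}$ are independent and uniform on $[-1,1]$. They are defined on an auxiliary probability space, and the agents know their values. The series converges in $C^\infty[0,T]$, uniformly in the coefficients. So $\chi$ takes its values in a compact subset of that space.

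\begin{theorem}\label{main}
Assume (A1) and (M1)--(M3), and fix $x_0\in\R^d$. There is a Borel set $\mathcal R\subset C[0,T]$ such that
$$c_0+\alpha\chi\in\mathcal R\quad\text{almost surely, for every }c_0\in C[0,T]\text{ and }\alpha>0,$$
and such that the following holds for every $c\in\mathcal R$ which satisfies (Sep).
\begin{enumerate}
\item[(i)] There are disjoint Borel sets $\mathcal S_1,\mathcal S_2\subset[0,T)\times\R^d$ such that, for every starting point, the plans $\tau^*_i(\theta):=\inf\{t\ge\theta:\hs_t\in\mathcal S_i\}\wedge T$ form an SPE.
\item[(ii)] The game started from $(0,x_0)$ is well posed. More precisely, for every $\beta\in(0,1/3)$ there is a constant $C$, depending on $c$, such that $\dist(\boldsymbol\tau,\boldsymbol\tau^*)\le C\eta^\beta$ for every $\eta\ge0$ and every $\eta$-SPE $\boldsymbol\tau$.
\end{enumerate}
\end{theorem}
In the terminology of \cite{HSY}, the set $\mathcal R\cap C^p[0,T]$ is prevalent in $C^p[0,T]$ for every $0\le p\le\infty$. In particular it is dense.

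We start the proof with two lemmas, which are proved in the Appendix. From now on the starting point is arbitrary unless we specify it, and the constants do not depend on it.

\begin{lemma}\label{secure}
The function $w^i$ is uniformly continuous, $w^i\ge X^i$, and $w^1(T,\cdot)=X^1(T,\cdot)$. Moreover, $B^i_\theta(\sigma)\ge w^i(\hs_\theta)$ for all stopping times $\theta\le\sigma$.
\end{lemma}

\begin{lemma}\label{clock}
There are a bounded Lipschitz function $\Psi$ and a continuous adapted process $\Lambda$, neither depending on $c$, such that $\Psi(\hs_t)-\Lambda_t$ is a martingale and $\Lambda_t-t$ is non-decreasing. For $\theta\le\nu\le\nu'$,
\begin{equation}\label{lam}
\big|\ce^i_{\theta,\nu}(Y^i_\nu)-Y^i_\theta\big|\le C\,\up_\theta[\Lambda_\nu-\Lambda_\theta],\qquad\up_\theta\big[(\Lambda_{\nu'}-\Lambda_\nu)^2\big]\le C\,\up_\theta[\nu'-\nu].
\end{equation}
\end{lemma}
For a put option, $\Lambda$ includes the local time at the strike.

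Under (Sep), choose $\delta_0\in(0,\delta)$ smaller than the infimum in (Sep), and set $A_i:=\{w^i-X^i\le\delta_0\}$. These sets are closed. By uniform continuity, their distance is at least $6r$ for some $r\in(0,1)$. We denote by $A_i^1$ and $A_i^2$ the closed neighbourhoods of $A_i$ of radii $r$ and $2r$.

We say that a stopping time $\nu$ \emph{lives in} $A_i$ if $\hs_\nu\in A_i$ on $\{\nu<T\}$, and that a plan does if all its members do. By Lemmas \ref{basic}(i) and \ref{secure}, the plan $\tau_i$ lives in $A_i$ whenever $\boldsymbol\tau$ is a $\delta_0$-SPE. Since $A_1$ contains $\{T\}\times\R^d$, a stopping time which lives in $A_2$ takes no value in $(T-r,T)$.

\begin{proposition}\label{reply}
If $\sigma,\sigma'\in\ct_{\theta,T}$ live in $A_j$, then $|B^i_\theta(\sigma)-B^i_\theta(\sigma')|\le C\,\up_\theta|\Lambda_\sigma-\Lambda_{\sigma'}|$.
\end{proposition}
\begin{proof}
By comparing both times with their minimum, we may assume that $\sigma\le\sigma'$. Let $\ell:=\up_\sigma[\Lambda_{\sigma'}-\Lambda_\sigma]$. Given $\tau\in\ct_{\theta,T}$, let $\tilde\tau$ be equal to $\tau$ on $\{\tau<\sigma\}$ and to $T$ elsewhere.

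We compare the evaluations at time $\tau\wedge\sigma$ of the four pairs formed from $\tau$ or $\tilde\tau$, and $\sigma$ or $\sigma'$. They coincide outside the event $\{\sigma\le\tau,\ \sigma<T\}$. On this event we use \eqref{lam}.
\begin{itemize}
\item The pair $(\tilde\tau,\sigma)$ gives $Y^i_\sigma$, and $(\tau,\sigma)$ gives at most $Y^i_\sigma$.
\item The pair $(\tau,\sigma')$ gives at most $\ce^i_{\sigma,\tau\wedge\sigma'}(Y^i_{\tau\wedge\sigma'})\le Y^i_\sigma+C\ell$.
\item The pair $(\tilde\tau,\sigma')$ gives at least $Y^i_\sigma-C\ell$. Indeed, its payoff is $Y^i_{\sigma'}$, unless $i=1$ and $\sigma'=T$. In that case $\Lambda_{\sigma'}-\Lambda_\sigma\ge r$, so that the payoff is at least $Y^i_{\sigma'}-C(\Lambda_{\sigma'}-\Lambda_\sigma)$.
\end{itemize}
Hence $J^i_\theta(\tau,\sigma')\le J^i_\theta(\tilde\tau,\sigma)+C\up_\theta\ell$ and $J^i_\theta(\tau,\sigma)\le J^i_\theta(\tilde\tau,\sigma')+C\up_\theta\ell$. We take the supremum over $\tau$.
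\end{proof}

\paragraph{The set $\mathcal R$.} This construction does not use (Sep). For an integer $L\ge2$, let $n$ be the smallest integer with $2^n\ge L^2$. We set
\begin{gather*}
h:=T2^{-n},\qquad t_k:=kh\wedge T,\qquad R_k:=(k+1)L,\qquad M:=\exp\big((\log L)^3\big),\\
\eps_k:=\exp\big(-L+\sqrt L\,(T-t_k)\big),\qquad\lambda_k:=2e^{2KT}\eps_k/h .
\end{gather*}
Let $\bar{\boldsymbol\tau}=\bar{\boldsymbol\tau}^L$ be the Bermudan equilibrium on the uniform grid of mesh $T2^{-10L}$, which contains all the $t_k$. By Proposition \ref{berm}, it is an $e^{-3L}$-SPE for large $L$. By Proposition \ref{markov}, its values are $\bar V^i_\theta=\bar v^i_L(\hs_\theta)$, for bounded Borel functions $\bar v^i_L$ which do not depend on the starting point. The function $\bar v^i_L(t,\cdot)$ depends on $c$ only through its restriction to $(t,T]$.

For $0\le k<2^n$, let $\sigma^i_k(a)$ be the stopping time \eqref{sigma} for agent $i$, with
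\begin{equation}\label{data}
(s,s',s'')=(t_k,t_{k+2},t_{k+3}),\qquad\psi=\psi_{n,k},\qquad\xi=\bar v^i_L(\hs_{t_{k+3}}).
\end{equation}
By Proposition \ref{markov}, it is the entry time of $\hs$ into a Borel set. Let $m^i_k(a,x)$ be the expectation of $\Psi(\hs_{\sigma^i_k(a)})$ when the starting point is $(t_k,x)$. This function is non-decreasing in $a$ and bounded by $\|\Psi\|_\infty$. We set $D^i_k(x):=m^i_k(\lambda_k,x)-m^i_k(-\lambda_k,x)\geq0$. By the Markov property,
\begin{equation}\label{Dk}
E_{t_k}\big[\Lambda_{\sigma^i_k(\lambda_k)}-\Lambda_{\sigma^i_k(-\lambda_k)}\big]=D^i_k(S_{t_k}).
\end{equation}
We define $\mathcal R$ as the set of coupons $c$ such that, for all sufficiently large $L$,
\begin{equation}\label{reg}
D^i_k(x_0)+\int_{|x|\le R_k}D^i_k(x)\,dx\le M\lambda_k\qquad(i=1,2,\quad0\le k<2^n).
\end{equation}

\begin{proposition}\label{prev}
The set $\mathcal R$ is Borel, and $c_0+\alpha\chi\in\mathcal R$ almost surely, for every $c_0\in C[0,T]$ and $\alpha>0$.
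\end{proposition}
\begin{proof}
The continuity statement of Proposition \ref{markov} shows, by backward induction on the grid, that $\bar v^i_L(t_{k+3},x)$ is Borel in $(c,x)$. It then shows that the continuous function $u$ which defines $\sigma^i_k(a)$ depends measurably on $(c,a)$. The first time at which $u=X^i$ along a continuous path is a Borel function of $u$ and of the path. Hence $D^i_k(x)$ is Borel in $(c,x)$, and $\mathcal R$ is Borel.

Let $c=c_0+\alpha\chi$. Fix $L$, $i$, $k$ and $x$, and condition on all the coefficients except $a_{n,k}$. The terminal function in \eqref{data} does not depend on $a_{n,k}$, since $\psi_{n,k}$ vanishes on $(t_{k+3},T]$. Therefore
$$D^i_k(x)=m(A+\lambda_k)-m(A-\lambda_k),\qquad A:=\kappa_i\alpha e^{-n^2}a_{n,k},$$
where $m$ is a fixed non-decreasing function bounded by $\|\Psi\|_\infty$. We have $\int_\R(m(a+\lambda)-m(a-\lambda))\,da\le4\lambda\|\Psi\|_\infty$, and the density of $A$ is at most $e^{n^2}/(2\alpha)$. So the mean of $D^i_k(x)$ is at most $2\|\Psi\|_\infty e^{n^2}\lambda_k/\alpha$.

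Now $2^n\le2L^2$ and $R_k\le2L^3$. By Markov's inequality, \eqref{reg} fails at level $L$ with probability at most
$$CL^{2+3d}e^{n^2}/M=\exp\big(-(\log L)^3+O((\log L)^2)\big).$$
The Borel--Cantelli lemma concludes the proof.
\end{proof}

\paragraph{The stability estimate.} We now fix $c\in\mathcal R$ satisfying (Sep). In what follows, $L$ is larger than a threshold which depends only on the data and on $c$. The constants do not depend on $L$, on $k$, or on the plans. We write $\iota$ for any quantity of the form $Ce^{-L^2/C}$. A multiple of $\iota$ by a power of $L$ is again of this form.

By \eqref{exit}, two kinds of events have $\up$-conditional probability at most $\iota$: a move of $\hs$ by $r$ within a time $3h$, and a move of $S$ by $L$ at any time. We only consider indices $k$ for which $t_k$ is not earlier than the starting time. We set
$$F^i_k:=\{\hs_{t_k}\in A_i^1,\ |S_{t_k}|\le R_k\},\qquad G^i_k(\theta):=\{t_k\le\theta<t_{k+1},\ \hs_\theta\in A_i^2,\ |S_\theta|\le R_k\},$$
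$$\varrho_k:=\inf\{t\ge t_k:|\hs_t-\hs_{t_k}|\ge r\}\wedge t_{k+3}.$$
On $F^i_k$, the process $\hs$ stays in $A_i^2$ during $[t_k,\varrho_k]$. We call a plan $\tau$ of agent $i$ \emph{accurate at $k$} if, on $F^i_k$,
$$\lo_{t_k}\big[(\tau(t_k)\wedge t_{k+2}-\sigma^i_k(\lambda_k))^+\big]\le\eps_k^2\quad\text{and}\quad\lo_{t_k}\big[(\sigma^i_k(-\lambda_k)\wedge t_{k+2}-\tau(t_k))^+\big]\le\eps_k^2 .$$

\begin{lemma}\label{acc}
Let $\zeta$ be $\cf_{\varrho_k}$-measurable, with $|\zeta|\le C$. Suppose that, on $F^i_k$,
\begin{enumerate}
\item[(a)] $\tau(t_k)\wedge\varrho_k$ is $e^{-3L}$-optimal for $\cp^i(t_k,\varrho_k,\zeta)$;
\item[(b)] $|\zeta-\bar V^i_{t_{k+3}}|\le\eps_k\I_{\{t_{k+3}<T\}}$ on $\{\varrho_k=t_{k+3}\}$.
\end{enumerate}
Then $\tau$ is accurate at $k$. In particular, $\bar\tau_i$ is accurate at every $k$.
\end{lemma}
\begin{proof}
Let $\nu\in\ct_{t_k,t_{k+3}}$. What $\nu$ yields in $\cp^i(t_k,t_{k+3},\zeta)$ differs from what $\nu\wedge\varrho_k$ yields in $\cp^i(t_k,\varrho_k,\zeta)$ by at most $C\up_{t_k}\I_{\{\varrho_k<t_{k+3}\}}\le\iota$. So, on $F^i_k$, the time $\tau(t_k)\wedge t_{k+3}$ is $(e^{-3L}+\iota)$-optimal for the former problem.

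We apply Proposition \ref{squeeze} with the data \eqref{data} and $\lambda=\lambda_k$. If $t_{k+3}<T$, then $\int_{t_{k+2}}^{t_{k+3}}\psi_{n,k}\ge h/2$, so that the threshold $\eps$ is at least $\eps_k$. By (b), the resulting bound is $C(e^{-3L}+\iota)/\lambda_k\le Che^{-2L}\le\eps_k^2$.

For the last assertion, take $\zeta=\bar V^i_{\varrho_k}$. Since $\bar\tau_j$ lives in $A_j$, we have $\bar\tau_j(t_k)\ge\varrho_k$ on $F^i_k$, and Lemma \ref{basic}(ii) gives (a).
\end{proof}

\begin{proposition}\label{prop}
Let $\tau$ be a plan of agent $i$ which lives in $A_i$.
\begin{enumerate}
\item[(i)] If $\tau$ is accurate at every $k>l$, then for every stopping time $\theta$,
$$\up_\theta\big|\Lambda_{\tau(\theta)}-\Lambda_{\bar\tau_i(\theta)}\big|\le\eps_l/L\qquad\text{on }G^j_l(\theta).$$
\item[(ii)] If the starting point is $(0,x_0)$ and $\tau$ is accurate at every $k$, then
$$\up_0\big|\Lambda_{\tau(0)}-\Lambda_{\bar\tau_i(0)}\big|\le e^{-L+(T+1)\sqrt L}.$$
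\end{enumerate}
\end{proposition}
\begin{proof}
For $0\le k<2^n$, we set
$$\Xi_k:=\I_{\{\tau(t_k)\wedge\bar\tau_i(t_k)<t_{k+1}\}}\,\big|\Lambda_{\tau(t_k)}-\Lambda_{\bar\tau_i(t_k)}\big|.$$
By \eqref{lam}, $\up_{t_k}\Xi_k^2\le C$. Moreover, $\Xi_k=0$ unless $\hs$ visits $A_i$ during $[t_k,t_{k+1})$.

\emph{Step 1.} We show that, if $\tau$ is accurate at $k$, then
\begin{equation}\label{step1}
\up_{t_k}\Xi_k\le Ch^{-1}\big(D^i_k(S_{t_k})+\eps_k\big)\qquad\text{on }\{|S_{t_k}|\le R_k\}.
\end{equation}
If $\hs_{t_k}\notin A_i^1$, the left-hand side is at most $\iota$, by the Cauchy--Schwarz inequality. So we work on $F^i_k$. Let $\nu$, $\bar\nu$ and $\sigma^\pm$ be the minima of $t_{k+2}$ with $\tau(t_k)$, $\bar\tau_i(t_k)$ and $\sigma^i_k(\pm\lambda_k)$. Then
$$|\Lambda_\nu-\Lambda_{\bar\nu}|\le\Lambda_{\sigma^+}-\Lambda_{\sigma^-}+\sum_{\nu'\in\{\nu,\bar\nu\}}\Big((\Lambda_{\nu'}-\Lambda_{\sigma^+})^++(\Lambda_{\sigma^-}-\Lambda_{\nu'})^+\Big).$$
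By Lemma \ref{short} and \eqref{Dk}, we have $\up_{t_k}[\Lambda_{\sigma^+}-\Lambda_{\sigma^-}]\le CD^i_k(S_{t_k})+\iota$. Both plans are accurate at $k$. So Lemma \ref{short} also bounds $\up_{t_k}(\nu'-\sigma^+)^+$ and $\up_{t_k}(\sigma^--\nu')^+$ by $C\eps_k^2$. By the second inequality in \eqref{lam}, we obtain
$$\up_{t_k}|\Lambda_\nu-\Lambda_{\bar\nu}|\le C\big(D^i_k(S_{t_k})+\eps_k\big).$$
We have $\Xi_k\le|\Lambda_\nu-\Lambda_{\bar\nu}|$, except when one of $\tau(t_k),\bar\tau_i(t_k)$ is smaller than $t_{k+1}$ and the other is larger than $t_{k+2}$. This event belongs to $\cf_{t_{k+2}}$. On it, $|\Lambda_\nu-\Lambda_{\bar\nu}|\ge h$ and $\Xi_k\le|\Lambda_\nu-\Lambda_{\bar\nu}|+\Lambda_T-\Lambda_{t_{k+2}}$. Hence $\up_{t_{k+2}}\Xi_k\le Ch^{-1}|\Lambda_\nu-\Lambda_{\bar\nu}|$ in all cases, and \eqref{step1} follows.

\emph{Step 2.} We show that, if $\tau$ is accurate at $k\geq1$, then
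\begin{equation}\label{step2}
\up_{t_{k-1}}\Xi_k\le M^2\eps_k\,\I_{\{\hs_{t_{k-1}}\in A_i^2\}}+\iota\qquad\text{on }\{|S_{t_{k-1}}|\le R_{k-1}\}.
\end{equation}
If $\hs_{t_{k-1}}\notin A_i^2$, this follows again from the Cauchy--Schwarz inequality. In the other case, the event $\{|S_{t_k}|>R_k\}$ contributes at most $\iota$. By Lemma \ref{short}, (M2) and \eqref{reg},
$$\up_{t_{k-1}}\big[D^i_k(S_{t_k})\I_{\{|S_{t_k}|\le R_k\}}\big]\le Ch^{-q}M\lambda_k+\iota .$$
We conclude by \eqref{step1}, since $Ch^{-q-2}\le M$ for large $L$.

\emph{Step 3.} We prove (i). By the consistency of the plans, we have on $G^j_l(\theta)$
$$\big|\Lambda_{\tau(\theta)}-\Lambda_{\bar\tau_i(\theta)}\big|\le(\Lambda_T-\Lambda_\theta)\,\I_{\{\tau(\theta)\wedge\bar\tau_i(\theta)<t_{l+2}\}}+\sum_{l+2\le k<2^n}\Xi_k .$$
The distance from $\hs_\theta$ to $A_i^2$ is at least $2r$, so the first term contributes at most $\iota$. For $k\ge l+2$, the event $\{|S_{t_{k-1}}|>R_{k-1}\}$ requires a move by $L$. The event $\{\hs_{t_{k-1}}\in A_i^2\}$ requires a move by $2r$ within the time $u_k:=t_k-t_l$. Since $\eps_k=\eps_le^{-\sqrt L\,u_k}$, \eqref{exit} and \eqref{step2} give
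$$\up_\theta\Xi_k\le CM^2\eps_l\exp\Big(-\sqrt L\,u_k-\frac1{Cu_k}\Big)+\iota\le CM^2e^{-L^{1/4}/C}\eps_l+\iota .$$
There are at most $2L^2$ terms, and $L^3M^2e^{-L^{1/4}/C}\to0$. Since $\eps_l\ge e^{-L}$, this proves (i).

For (ii), we have $|\Lambda_{\tau(0)}-\Lambda_{\bar\tau_i(0)}|\le\sum_k\Xi_k$. We take $L\ge|x_0|$. We use \eqref{step1} and \eqref{reg} for $k=0$, and \eqref{step2} for $k\ge1$. The total is at most $2L^2M^2\eps_0+\iota\le e^{-L+(T+1)\sqrt L}$.
\end{proof}

\begin{proposition}\label{stab}
Let $\boldsymbol\tau$ be an $e^{-3L}$-SPE. Then, for $i=1,2$, every $l$ and every stopping time $\theta$,
\begin{equation}\label{H}
|V^i_\theta-\bar V^i_\theta|\le\eps_l\qquad\text{on }G^i_l(\theta).
\end{equation}
If the starting point is $(0,x_0)$, then $\dist(\boldsymbol\tau,\bar{\boldsymbol\tau})\le Ce^{-L+(T+1)\sqrt L}$.
\end{proposition}
\begin{proof}
We first note that \eqref{H} at the index $k+3$ implies that $\tau_i$ is accurate at $k$. Indeed, $\tau_j(t_k)\ge\varrho_k$ on $F^i_k$, so Lemma \ref{basic}(ii) gives condition (a) of Lemma \ref{acc} with $\zeta=V^i_{\varrho_k}$. Condition (b) is trivial if $t_{k+3}=T$. Otherwise it holds because $F^i_k\cap\{\varrho_k=t_{k+3}\}\subset G^i_{k+3}(t_{k+3})$ and $\eps_{k+3}\le\eps_k$.

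We now prove \eqref{H} by backward induction. It is empty for $l\ge2^n$. Suppose that it holds at all indices larger than $l$. Then both plans are accurate at every $k>l$. By Proposition \ref{reply} and by Proposition \ref{prop}(i), applied to agent $j$, we have on $G^i_l(\theta)$
$$|V^i_\theta-\bar V^i_\theta|\le e^{-3L}+\big|B^i_\theta(\tau_j(\theta))-B^i_\theta(\bar\tau_j(\theta))\big|\le e^{-3L}+C\eps_l/L\le\eps_l .$$
This completes the induction. Both plans are thus accurate at every $k$. The last assertion follows from Propositions \ref{prop}(ii) and \ref{reply}, and from $|t-s|\le|\Lambda_t-\Lambda_s|$.
\end{proof}

\subsection{Construction of a Markov subgame-perfect equilibrium}
We keep the same coupon $c$. For $L'\ge L$, the pair $\bar{\boldsymbol\tau}^{L'}$ is an $e^{-3L}$-SPE. We apply \eqref{H} to it, in the game started from $(t,x)$ and with $\theta=t$. This gives
\begin{equation}\label{cauchy}
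|\bar v^i_{L'}-\bar v^i_L|(t,x)\le\eps_l\qquad\text{for }(t,x)\in A_i^2,\quad t_l\le t<t_{l+1},\quad|x|\le R_l ,
\end{equation}
where $\eps_l,t_l,R_l$ are those of level $L$. The two functions agree at $t=T$. Hence $(\bar v^i_L)$ converges uniformly on bounded subsets of $A_i^2$. We define, on the whole of $[0,T]\times\R^d$,
$$v^i:=\limsup_{L\to\infty}\bar v^i_L,\qquad\mathcal S_i:=\{(t,x):t<T,\ v^i(t,x)=X^i(t,x)\}.$$
Since $\bar v^i_L\ge w^i-e^{-3L}$, we have $v^i\ge w^i\ge X^i$. Thus $\mathcal S_i\subset A_i$. The entry times $\tau^*_i$ form a plan, which lives in the closed set $A_i$.

\begin{lemma}\label{star}
For all large $L$, the plan $\tau^*_i$ is accurate at every $k$.
\end{lemma}
\begin{proof}
Fix $L$ and $k$, and work on $F^i_k$. Let $\zeta:=v^i(\hs_{\varrho_k})\ge X^i_{\varrho_k}$, and let $U$ be the Snell envelope of agent $i$ with horizon $\varrho_k$ and terminal value $\zeta$. Let $\theta\in\ct_{t_k,\varrho_k}$. By Lemma \ref{basic}(ii), $\bar v^i_{L'}(\hs_\theta)$ is within $e^{-3L'}$ of the value of $\cp^i(\theta,\varrho_k,\bar v^i_{L'}(\hs_{\varrho_k}))$. Up to $\varrho_k$, the process $\hs$ stays in a bounded subset of $A_i^2$. So we may let $L'\to\infty$, and we get $v^i(\hs_\theta)=U_\theta$.

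By the optional section theorem, $v^i(\hs)$ and $U$ are indistinguishable on $[t_k,\varrho_k]$. Therefore $\tau^*_i(t_k)\wedge\varrho_k$ is optimal for $\cp^i(t_k,\varrho_k,\zeta)$. This is condition (a) of Lemma \ref{acc}. Condition (b) follows from \eqref{cauchy} with $l=k+3$.
\end{proof}

\begin{proposition}\label{exist}
The pair $\boldsymbol\tau^*$ is an SPE.
\end{proposition}
\begin{proof}
By Lemma \ref{star} and Propositions \ref{prop}(i) and \ref{reply}, for every stopping time $\nu$ we have
$$\big|B^i_\nu(\tau^*_j(\nu))-\bar v^i_L(\hs_\nu)\big|\le e^{-3L}+C\eps_0/L\quad\text{on }\{\nu<T,\ \hs_\nu\in A_i,\ |S_\nu|\le L\}.$$
Letting $L\to\infty$, we see that $B^i_\nu(\tau^*_j(\nu))=v^i(\hs_\nu)$ on $\{\nu<T,\ \hs_\nu\in A_i\}$. On $\{\hs_\nu\notin A_i\}$, both quantities are at least $w^i(\hs_\nu)>X^i_\nu$. Hence, on $\{\nu<T\}$,
\begin{equation}\label{contact}
B^i_\nu(\tau^*_j(\nu))=X^i_\nu\quad\Longleftrightarrow\quad\hs_\nu\in\mathcal S_i .
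\end{equation}

Fix $\theta$, and set $\sigma:=\tau^*_j(\theta)$ and $\xi:=I^i(T,\sigma)\ge X^i_\sigma$. Let $U$ be the Snell envelope of agent $i$ with horizon $\sigma$ and terminal value $\xi$. We have $I^i(\tau,\sigma)\le R^\xi_{\tau\wedge\sigma}$, with equality outside $\{\tau=\sigma<T\}$. This event can be avoided by replacing $\tau$ by $T$ on it (cf. \cite[Prop. 4.1]{GQ}). Therefore
$$U_\nu=B^i_\nu(\sigma)=B^i_\nu(\tau^*_j(\nu))\qquad\text{for all }\nu\in\ct_{\theta,\sigma}.$$
By \eqref{contact} and the optional section theorem, $\tau^*_i(\theta)\wedge\sigma=\inf\{t\ge\theta:U_t=X^i_t\}\wedge\sigma$, which is optimal. The event $\{\tau^*_i(\theta)=\sigma<T\}$ is null, because $A_1$ and $A_2$ are disjoint. Hence $J^i_\theta(\tau^*_i(\theta),\sigma)=U_\theta=B^i_\theta(\sigma)$.
\end{proof}

\noindent\textbf{Conclusion of the proof of Theorem \ref{main}.} The statement on $\mathcal R$ is Proposition \ref{prev}, and (i) is Proposition \ref{exist}. For (ii), let $\eta>0$ be small, and let $L$ be the integer part of $\frac13\log(1/\eta)$. Proposition \ref{stab}, applied to $\boldsymbol\tau$ and to $\boldsymbol\tau^*$, gives
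$$\dist(\boldsymbol\tau,\boldsymbol\tau^*)\le Ce^{-L+(T+1)\sqrt L}\le C\eta^\beta.$$
The case $\eta=0$ follows by letting $\eta\to0$. For $\eta$ bounded away from $0$, the estimate holds because $\dist$ is bounded. \qed

\begin{corollary}\label{rate}
In the situation of Theorem \ref{main}(ii), the Bermudan equilibrium on any grid of mesh $\Delta$ satisfies $\dist(\bar{\boldsymbol\tau},\boldsymbol\tau^*)\le C\Delta^{\beta/2}$. Moreover, if $\boldsymbol\tau$ is an SPE of a game, Markov or not, whose payoffs and drivers are uniformly within $\eta$ of the given ones, then $\dist(\boldsymbol\tau,\boldsymbol\tau^*)\le C\eta^\beta$.
\end{corollary}
\begin{proof}
By Proposition \ref{berm}, $\bar{\boldsymbol\tau}$ is a $C\sqrt\Delta$-SPE. By \eqref{lin1}, $\boldsymbol\tau$ is a $C\eta$-SPE of the given game.
\end{proof}

\subsection{Generic continuous schedules}
We return to the general, non-Markov framework, and we drop (Sep). The perturbations are now small only in the uniform norm of $b$. Such perturbations can separate the two agents in time.

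\begin{theorem}\label{baire}
Assume (A1) and (A2). The game is well posed for every $b$ in a dense $G_\delta$ subset of $C[0,T]$.
\end{theorem}
\begin{proof}
Let $\omega_\eta(b)$ be the $\dist$-diameter of the set of $\eta$-SPE, and let $\omega(b):=\inf_{\eta>0}\omega_\eta(b)$. With $\epsilon:=\|b-b'\|_\infty$, we have $\omega_\eta(b')\le\omega_{\eta+C\epsilon}(b)+C\epsilon$. So $\omega$ is upper semicontinuous, and $\{\omega=0\}$ is a $G_\delta$ set. It suffices to find, arbitrarily close to any $b_0$, an open ball $\mathcal O$ on which an SPE exists and which meets $\{\omega=0\}$. The intersection of $\{\omega=0\}$ with the union of these balls is then the required set.

\emph{Step 1: separation in time.} Let $0<\alpha\le\delta/4$, and let $u:=T/N$ with $N$ large. Let $z$ be the piecewise linear function with $z(T-lu)=(-1)^l$ for $0\le l\le N$. We assign the date $T-lu$ to agent $1$ if $l$ is even, and to agent $2$ otherwise. Let $\mathcal K_i$ be the set of times within $u/4$ of a date of agent $i$. Let $e_i(t)$ be the first date of agent $i$ in $[t,T]$, or $T$ if there is none.

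Let $\mathcal O$ be the ball of centre $b_0+\alpha z$ and radius $\alpha/10$. We take $N$ so large that $b_0$ oscillates by at most $\alpha/20$ on intervals of length $2u$. Then any $b\in\mathcal O$ oscillates by at most $3\alpha$ on such intervals. Moreover, $\kappa_i(b(e_i(t))-b(t))\ge\alpha/4$ if $t\notin\mathcal K_i$ and $e_i(t)$ is a date of agent $i$.

Let $\theta\le\sigma$ be stopping times and $\nu:=e_i(\theta)\wedge\sigma$. On $\{\theta\notin\mathcal K_i\}$, we have
$$I^i(e_i(\theta),\sigma)+\kappa_i\big(b(\nu)-b(\theta)\big)\ge X^i_\nu+\alpha/4 .$$
Indeed, either $\nu=e_i(\theta)$ is a date of agent $i$, or the payoff is $Y^i_\nu\ge X^i_\nu+4\alpha$. By \eqref{lin2} and (A2), for $N$ large and all $b\in\mathcal O$,
\begin{equation}\label{wait}
J^i_\theta(e_i(\theta),\sigma)\ge X^i_\theta+\alpha/4-C\varpi(2u)\ge X^i_\theta+\alpha/8\qquad\text{on }\{\theta\notin\mathcal K_i\}.
\end{equation}
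By Lemma \ref{basic}(i), in any $\eta$-SPE with $\eta<\alpha/8$, the plan $\tau_i$ takes its values in $\mathcal K_i\cup\{T\}$.

Set $s_0:=0$, $s_l:=(l-\frac12)u$ for $1\le l\le N$, and $s_{N+1}:=T$. Each interval $[s_l,s_{l+1}]$ meets exactly one of the sets $\mathcal K_i$, and we call the corresponding agent \emph{active}. On the last interval, agent $1$ is active.

\emph{Step 2: existence on $\mathcal O$.} Suppose that an SPE of the game on $[s_{l+1},T]$ has been constructed; this is trivial for $l=N$. Let $i$ be active on $[s_l,s_{l+1}]$. Let $U$ be the Snell envelope of agent $i$ with horizon $s_{l+1}$ and terminal value $V^i_{s_{l+1}}\ge X^i_{s_{l+1}}$. We extend the plans to $[s_l,s_{l+1})$ by letting agent $i$ stop whenever $U=X^i$, and agent $j$ never.

For $\theta\in\ct_{s_l,s_{l+1}}$, agent $i$ then obtains $U_\theta$, and no deviation gives more. For agent $j$, \eqref{wait} shows that a deviation $\tau$ is not made worse when it is replaced by $e_j(\tau)\ge s_{l+1}$ on $\{\tau<s_{l+1}\}$. A deviation $\tau\ge s_{l+1}$ is not profitable, by the equilibrium property at $s_{l+1}$ and monotonicity. By backward induction, an SPE exists.

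\emph{Step 3: $\mathcal O$ meets $\{\omega=0\}$.} Starting from some $b\in\mathcal O$, we add a small constant coupon $a_l$ on each $[s_l,s_{l+1}]$, so as to stay in $\mathcal O$. The game on $[s_{l+1},T]$ does not depend on $a_0,\dots,a_l$. We choose $a_N,\dots,a_0$ successively, so that the following holds for each $l$. Along every sequence of $\eta_n$-SPE of the game on $[s_l,T]$ with $\eta_n\to0$, the variables $\tau^n_i(s_l)$ and $V^{i,n}_{s_l}$ ($i=1,2$) converge in probability, to limits which do not depend on the sequence.

This is trivial at $N+1$. Assume it at $l+1$, and let $i$ be active on $[s_l,s_{l+1}]$. Define $\sigma(a)$ by \eqref{sigma} for agent $i$, with $s=s_l$, $s'=s''=s_{l+1}$, $\psi=1$ and $\xi=\lim_nV^{i,n}_{s_{l+1}}\ge X^i_{s_{l+1}}$. We choose $a_l$ so that $a:=\kappa_ia_l$ is a continuity point of the monotone function $E\sigma(\cdot)$. This excludes only countably many values.

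For large $n$ we have $\tau^n_j(s_l)=\tau^n_j(s_{l+1})$. By Lemma \ref{basic}(ii), the time $\nu_n:=\tau^n_i(s_l)\wedge s_{l+1}$ is $\eta_n$-optimal for $\cp^i(s_l,s_{l+1},V^{i,n}_{s_{l+1}})$. By Proposition \ref{squeeze}, for each $\lambda>0$, the variables $(\nu_n-\sigma(a+\lambda))^+$ and $(\sigma(a-\lambda)-\nu_n)^+$ tend to $0$ in probability. Hence $\nu_n\to\sigma(a)$ in probability.

If $l<N$, then $\nu_n$ takes no value in $(s_{l+1}-u/4,s_{l+1})$, so the indicator of $\{\nu_n<s_{l+1}\}$ converges as well. If $l=N$, the payoffs at $\nu_n$ are $X^1_{\nu_n}$ and $Y^2_{\nu_n}$, which are continuous in $\nu_n$. In both cases, $\tau^n_i(s_l)$ and the values of the two agents at $\nu_n$ converge in probability. The values at $s_l$ then converge, by the continuity of BSDEs in the terminal time and the terminal condition. The case $l=0$ gives $\omega=0$ at the perturbed schedule.
\end{proof}

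\section{Game options and further developments}\label{s5}
For the game option of the introduction, $X^1=-Y^2=X$ and $Y^1=-X^2=Y$. We write $f:=f_1$ and $g(t,x,y,z):=-f_2(t,x,-y,-z)$. The buyer maximizes the $(f+c)$-expectation of the payoff, and the seller minimizes its $(g+c)$-expectation.

Let $p^f$ and $p^g$ be the values of the zero-sum games with drivers $f+c$ and $g+c$. They are the worst-case prices of the buyer and of the seller, and we call $p^g-p^f$ the bid--ask spread. Conditions (M1)--(M3) cover, for instance, puts and basket puts with a constant penalty in the multidimensional Black--Scholes model, written in logarithmic prices.

\begin{corollary}\label{option}
Consider a game option which satisfies (A1) and (M1)--(M3). The conclusions of Theorem \ref{main} and Corollary \ref{rate} hold for every $c\in\mathcal R$ such that
$$\inf\big[(Y-X)-(p^g-p^f)\big]>0 .$$
This inequality holds for every coupon if $g\le f$. Given a bound on $\|c\|_\infty$, it also holds if $g-f\le\epsilon(1+|y|+|z|)$ with $\epsilon$ small enough.
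\end{corollary}
\begin{proof}
We have $w^1=p^f$ and $w^2=-p^g$. The expression in brackets is therefore $(w^1-X^1)+(w^2-X^2)$, and (Sep) follows. Suppose that $g-f\le\epsilon(1+|y|+|z|)$ with $\epsilon\ge0$. By \eqref{lin1} and the standard a priori bound on $(y,z)$, the $(g+c)$-expectation of any payoff of the game exceeds its $(f+c)$-expectation by at most $C\epsilon$. Hence $p^g-p^f\le C\epsilon$, which is less than $\delta$ for small $\epsilon$.
\end{proof}

\begin{Remark}[Exceptional coupons exist]
Take $T=1$, $X=0$, $Y=2$, $f=0$, $g=1$ and $c=0$. The spread is at most $1$, so (Sep) holds. For any $s\in[0,1]$, let the buyer stop at the dates $s$ and $1$, and let the seller never cancel. This is an SPE, and the seller's risk at time $0$ is $s$.
\end{Remark}

\begin{Remark}[Subgame perfection is needed]
Take $T=1$, $X_t=-\sin\pi t$, $Y=X+\frac14$, $f=\frac14$, $g=-4$, and any coupon with $\|c\|_\infty\le\frac18$. Here $g\le f$. Both agents are best off if the contract runs until maturity, so $(\tau_1,\tau_2)=(1,1)$ is a Nash equilibrium at time $0$. So is $(0,\frac12)$. Indeed, the buyer then gets $0$, against at most $-\sin\pi t+\frac38t\le0$ from exercising at $t\le\frac12$, and at most $-\frac9{16}$ from waiting longer. Nash equilibria are thus non-unique for an open set of coupons.
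\end{Remark}

Several questions remain open. We do not know whether (Sep) can be removed from Theorem \ref{main}, that is, for perturbations which are small in a smooth norm. We do not claim that the exponent $1/3$ is optimal. The framework of \cite{GQ} allows Poisson jumps, which we have excluded. A single jump may carry the state from $A_1$ to $A_2$, so the factor $e^{-1/(Cu)}$ in Proposition \ref{prop} would be lost. Finally, our uniqueness statements concern pure strategies, and we have not considered private randomization.

\appendix
\section{Appendix}
\noindent\textbf{Proof of Proposition \ref{markov}.} For continuous $\phi$, the representation by a continuous function is given in \cite[Section 8]{EKPPQ}. For two problems with the same obstacle, the a priori estimate of \cite[Section 3]{EKPPQ} reads, for the starting point $(t,x)$,
$$E\sup_{t\le s\le s''}|U_s-U'_s|^2\le C\,E|\phi-\phi'|^2(S^{t,x}_{s''})+C\|c-c'\|_\infty^2 .$$
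By (M2), for every $R>0$ the expectation on the right is at most
$$C(s''-t)^{-q}\int_{|y|\le R}|\phi-\phi'|^2\,dy+\|\phi-\phi'\|_\infty^2\,P(|S^{t,x}_{s''}|>R).$$
Given $\phi$, choose uniformly bounded continuous functions $\phi_n\ge X(s'',\cdot)$ which converge to $\phi$ in $L^2_{\rm loc}$. By the two estimates, the corresponding functions $u_n$ converge locally uniformly on $[0,s'')\times\R^d$, and their limit represents $U$. The same estimates give the continuity in $(c,\phi)$. The argument without reflection is identical. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{secure}.} Consider the doubly reflected BSDE with driver $f_i+\kappa_ic$, barriers $X^i<Y^i$ and terminal value $I^i(T,T)$. It has a unique solution, which is a continuous deterministic function of $\hs_t$ (cf. \cite{HH}). On every time interval, this solution is the value of the corresponding zero-sum game, and the first contact times with the barriers form a saddle point (cf. \cite{DQS}). So the solution is $w^i(\hs_t)$. By stopping at the first contact with $X^i$ after $\theta$, agent $i$ secures $w^i(\hs_\theta)$ against every $\sigma$.

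It remains to prove uniform continuity. By (M1), (M3) and the standard estimates for SDEs and BSDEs, $J^i_t(\tau,\sigma)$ is Lipschitz in the starting point $x$, uniformly in $t,\tau,\sigma$. Hence so is $w^i$. Next, $w^i(t,x)$ is the value of the zero-sum game on $[t,t+u]$ with terminal value $w^i(\hs_{t+u})$. We have $X^i\le w^i\le Y^i$ at $(t+u,x)$. By \eqref{lin2}, each side of this game therefore guarantees $w^i(t+u,x)$ up to $C\sqrt u$ by not stopping. Thus $|w^i(t,x)-w^i(t+u,x)|\le C\sqrt u$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{clock}.} Let $\varphi$ be one of the four functions given by (M3). Its mollifications $\varphi_n$ converge uniformly, have uniformly bounded first derivatives, and satisfy $D^2_x\varphi_n\ge-2K\,\mathrm{Id}$. By It\^o's formula, there is a constant $C_0$ such that $\varphi_n(\hs_t)+C_0t$ is the sum of a continuous non-decreasing process and of a stochastic integral whose integrand is bounded by $C_0$. Suitable convex combinations of these integrands converge in $L^2(dt\otimes dP)$. In the limit,
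$$\varphi(\hs_t)+C_0t=\Lambda^\varphi_t+\int^t Z^\varphi_s\,dW_s,$$
with $\Lambda^\varphi$ continuous and non-decreasing, and $|Z^\varphi|\le C_0$. We set
$$\Psi(t,x):=t+\sum_\varphi\big(\varphi(t,x)+C_0t\big),\qquad\Lambda_t:=t+\sum_\varphi\Lambda^\varphi_t .$$
Under any $Q\in\mathcal Q$, the finite variation part of $Y^i$ has variation dominated by $C\,d\Lambda$. Together with \eqref{lin2}, this gives the first inequality in \eqref{lam}. For the second, we have
$$\Lambda_{\nu'}-\Lambda_\nu\le C|\hs_{\nu'}-\hs_\nu|+\Big|\int_\nu^{\nu'}\sum_\varphi Z^\varphi_s\,dW_s\Big|.$$
Under $Q$, both terms come from It\^o processes with bounded coefficients. Their conditional second moments are therefore at most $CE^Q_\theta[\nu'-\nu]$. \qed

\end{document}
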